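# Black-Box Angluin Learning via Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barlocco and Kupke extended Angluin's algorithm to coalgebras by using modal formulas as tests. Their learner can look inside the system: it is handed states, reads their transitions and evaluates formulas at them. We remove this access. Our learner sees only the values of formulas at the initial state, and the formulas returned as counterexamples. For every set functor $T$ with an effective modal logic, we prove that finite $T$-models can be learned in this way in polynomial time if and only if single transitions over a known set of states can. This covers labelled transition systems, Markov chains, probabilistic automata and monotone neighbourhood models. We also determine, for every finite algebra of truth values, whether its connectives support a reduction to single transitions. Assuming that one-way functions exist, the reduction always yields a coalgebra iff the algebra is functionally complete, and it always yields the theory of the coalgebra iff the algebra is simple and has a near-unanimity term.

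**Keywords:** automata learning, coalgebra, modal logic, near-unanimity

## 1 Introduction

Angluin's L\* algorithm [1] reconstructs an automaton that it cannot look into. It performs experiments from the initial state and infers everything else.

Barlocco and Kupke [2] set out to formalise learning from observations for coalgebras of an arbitrary finitary set functor, and proposed modal formulas as the observations. Their $\mathrm L^{co}$ algorithm, however, needs more than observations. Given a coalgebra $(X,\gamma,x)$, it stores elements $y\in X$, asks whether formulas hold at $y$, and reads $\gamma(y)$ to find successors and build conjectures. In the later treatment via duality [3] the teacher likewise supplies successor states. For deterministic automata this is harmless, since a word names the state it leads to. Nondeterministic and probabilistic systems have no such names, and reading $\gamma$ means opening the box.

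In this paper we show that the box can stay closed. The key observation is that a disagreement between two formulas at the initial state can be turned into an oracle for a hidden state. This works for every functor and uses no property of the modal operators.

### 1.1 What is learned

The teacher holds a pointed coalgebra that is equivalent to a finite one. The learner may ask for the value of a formula *at the initial state*. It may also propose a finite pointed coalgebra, and receives a distinguishing formula if the proposal is wrong.

Such a learner must at least solve the *local problem* of identifying one transition $t\in T\{1,\dots,k\}$ over $k$ known states. For the powerset functor this means identifying a subset. For the neighbourhood functor it means identifying a Boolean function, which can be hard. Our first result says that this is the only obstacle.

> Finite $T$-models are learnable in polynomial time as black boxes if and only if the local problem of $T$ is learnable in polynomial time (Theorems 1 and 2).

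If the logic is expressive, the algorithm returns the same minimal coalgebra as $\mathrm L^{co}$. For labelled transition systems it needs asymptotically no more queries than the Rivest–Schapire algorithm needs for DFAs. By contrast, nondeterministic automata are cryptographically hard to learn from queries about words [4].

### 1.2 What the logic must provide

The examples in [2] omit some Boolean connectives, and [3] admits many-valued logics. For a black-box learner the connectives matter, since they are its only means of addressing hidden states. Our second result classifies all finite algebras of truth values with constants (Theorem 3). The table shows what learnability at modal depth one guarantees in general. Its negative entries assume that one-way functions exist.

| Algebra of truth values | Two-valued case | Guarantee |
|---|---|---|
| functionally complete | $\wedge,\neg$ | the coalgebra is learnable |
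| simple with a near-unanimity term, but not functionally complete | $\wedge,\vee$ | the theory is learnable, the coalgebra need not be |
| any other | e.g. $\wedge$ alone or $\oplus$ alone | none |

### 1.3 Related Work

The closest works are [2,3]. The generic algorithm of Urbat and Schröder [5] concerns automata whose type functor has a right adjoint, and does not cover general branching. Particular branching types have been studied on their own. Shenkenfelder [6] considers labelled transition systems with strengthened queries, and Tappler et al. [7] learn Markov decision processes in which the observed trace determines the state. With finitely many modalities one could also learn the theory as a regular tree language [8], but the minimal tree automaton can be exponentially larger than the coalgebra.

Reductions from learning a system to learning its components are known for symbolic automata [9] and for circuits with value injection queries and counterexamples [10]. The latter is nearest in spirit to ours. There the wires have names and can be set directly, whereas our learner has to construct its own access to states.

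We use the classification trees of Kearns and Vazirani [11], the binary search of Rivest and Schapire [12], and Baker–Pixley interpolation [13]. Near-unanimity and cube terms were previously used for learning *relations* [14,15], and the independent sets in Section 4.2 follow [16].

## 2 Preliminaries

We write $[k]=\{1,\dots,k\}$. Terms and formulas are stored as directed acyclic graphs, so that, as in [2], a repeated subformula is counted once.

### 2.1 Truth values

**Definition 1.** An *algebra of truth values* is a finite algebra $\Omega$ with two distinct elements $0,1$ and finitely many operations, called *connectives*, which include a constant for every element.

- $\Omega$ is *functionally complete* if every function $\Omega^r\to\Omega$ is given by a term.
- $\Omega$ is *simple* if it has exactly two congruences.
- A *near-unanimity term* is a term $\nu$ of arity $d+1\ge3$ that returns $u$ whenever at least $d$ of its arguments equal $u$.
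- A *cube term* is a term $\tau$ of arity $q\ge1$ such that, for every $j\in[q]$, some identity $\tau(z_1,\dots,z_q)=u$ holds in which each $z_i$ is one of the two variables $u,v$ and $z_j=v$.

A functionally complete algebra is simple and has a near-unanimity term. Readers interested only in classical logic may take $\Omega=(\{0,1\},\wedge,\neg,0,1)$ and skip Section 4.

**Fact 1.**

1. An algebra with a near-unanimity term generates a congruence distributive variety [17].
2. An algebra with a cube term generates a congruence modular variety. If that variety is congruence distributive, the algebra has a near-unanimity term [16].
3. Let $A$ be a finite simple algebra without proper subalgebras that generates a congruence modular variety. Then either the variety is congruence distributive, or $A$ is abelian, i.e. the diagonal is a class of a congruence of $A^2$ [18, Ch. 12].

### 2.2 Coalgebraic Modal Logic

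Let $T$ be a set functor. A *pointed coalgebra* $(X,\gamma,x)$ consists of a map $\gamma:X\to TX$ and a point $x\in X$. An $r$-ary *modality* $\heartsuit$ assigns a value $\heartsuit(a_1,\dots,a_r)(t)\in\Omega$ to predicates $a_j:X\to\Omega$ and $t\in TX$, naturally in $X$:

$$\heartsuit(a_1\circ f,\dots,a_r\circ f)(t)=\heartsuit(a_1,\dots,a_r)(Tf(t)).\tag{1}$$

Given a set $\Lambda$ of modalities, formulas are built from connectives and members of $\Lambda$. On a coalgebra each formula denotes a predicate, and we write $\varphi(y)$ for its value at $y$. Connectives act pointwise. The value of $\heartsuit(\varphi_1,\dots,\varphi_r)$ at $y$ is obtained by applying $\heartsuit$ to the predicates $\varphi_j$ and to $\gamma(y)$.

The *theory* of $(X,\gamma,x)$ is the map $\mathrm{th}(\varphi)=\varphi(x)$. By (1), morphisms of pointed coalgebras preserve it. The logic is *expressive* if pointed coalgebras with the same theory are behaviourally equivalent. A pointed coalgebra is *well-pointed* if it has no proper quotient and no proper pointed subcoalgebra [19].

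**Definition 2.** The logic $(T,\Lambda)$ is *effective* if modalities and elements of the sets $T[k]$ are coded by strings so that $(f,t)\mapsto Tf(t)$ and $(\heartsuit,\vec a,t)\mapsto\heartsuit(\vec a)(t)$ are computable in polynomial time. Here $f$ and $\vec a$ are given as tables.

All logics below are effective. For a set $Z$ of finite objects, a pair of $e:[k]\to Z$ and $t\in T[k]$ codes $Te(t)\in TZ$. The *size* $\|X\|$ of a finite coalgebra is its number of states plus the length of the codes of its transitions.

A *$T$-model* is a coalgebra for $\mathrm{Val}\times T$. Here $\mathrm{Val}$ is the set of maps $\{p_1,p_2,\dots\}\to\Omega$ that are $0$ almost everywhere, and the $p_i$ are added as nullary modalities.

### 2.3 Learning problems

In a learning problem, a *target* assigns a truth value to each *test*. The learner may ask for the value of a test (a *logical query*) or make a conjecture (an *equivalence query*). The teacher accepts the conjecture if it agrees with the target on all tests. Otherwise she returns a test of her choice on which the two differ.

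A conjecture is a string that some fixed polynomial-time algorithm evaluates on tests. The learner is *proper* if its conjectures are codes of possible targets. The problem is *(properly) learnable* if it has a deterministic (proper) learner that stops only upon acceptance and whose running time is, at every moment, polynomial in the sizes of its input, the target and the largest counterexample so far.

**Definition 3.** A logic $(T,\Lambda)$ gives rise to three problems.

1. In the *black-box problem* there is no input. The target is a finite pointed coalgebra, the tests are formulas, and the value of $\varphi$ is $\mathrm{th}(\varphi)$.
2. In the *local problem* the input is $k\ge1$, in unary. The target is some $t\in T[k]$, and the tests are the expressions $\heartsuit(a_1,\dots,a_r)$ with $a_j\in\Omega^k$.
3. In the *one-step problem* the input is a finite set $V$ of variables. The target is some $t\in T(\Omega^V)$. The tests are the expressions $\heartsuit(\tau_1,\dots,\tau_r)$, where each $\tau_j$ is a term over $V$, read as a predicate $\Omega^V\to\Omega$.

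The one-step problem is the counterpart of the local problem for connectives that cannot define every predicate.

A black-box teacher uses only the theory of her coalgebra, so the infinite regular coalgebras of [2] are covered as well. From now on $(X,\gamma,x)$ is any finite pointed coalgebra with the teacher's theory. We write $n=|X|$, and $m$ for the size of the largest counterexample so far. The learner is not told $n$.

## 3 The $\mathrm L^{bb}$ algorithm

We first explain how to gain access to hidden states. We then describe the algorithm, prove that it is correct and efficient, and establish the converse.

### 3.1 Probes & Tables

In this subsection $\Omega$ is simple and has a near-unanimity term. Call a subalgebra $B\le\Omega^J$ *irredundant* if no two coordinates agree on all of $B$. We start with a standard consequence of congruence distributivity.

**Lemma 1.** *Let $B\le\Omega^J$ be irredundant, with $J$ finite, and let $b,b'\in B$. There is a path from $b$ to $b'$ in $B$ in which every step changes exactly one coordinate, and only coordinates where $b$ and $b'$ differ are changed.*

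*Proof.* Let $\eta_j$ be the kernel of the $j$-th projection. This projection is onto because of the constants, so $\eta_j$ is a maximal congruence. For $i\ne j$ choose $f\in B$ with $f_i\neq f_j$. Then $f$ is related to the constant $f_i$ by $\eta_i$ but not by $\eta_j$. Hence $\eta_i\vee\eta_j$ is total.

Put $\theta_j=\bigwedge_{i\ne j}\eta_i$. By Fact 1(1), $\theta_j\vee\eta_j$ is total. Let $E=\{j\mid b_j\ne b'_j\}$ and $\theta=\bigvee_{j\in E}\theta_j$. Then

$$\theta=\theta\vee\bigwedge_j\eta_j=\bigwedge_j(\theta\vee\eta_j)=\bigwedge_{j\notin E}\eta_j .$$

So $(b,b')\in\theta$, and a chain of $\theta_j$-steps with $j\in E$ connects $b$ to $b'$. ∎

Apply Lemma 1 to the first two projections in the algebra of ternary term operations, which is an irredundant subalgebra of $\Omega^{\Omega^3}$. We obtain terms $\chi_0,\dots,\chi_L$ and values $c_1,\dots,c_L\in\Omega$ such that $\chi_0(u,v,w)=u$, $\chi_L(u,v,w)=v$ and

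$$\chi_{j-1}(u,v,w)\ne\chi_j(u,v,w)\quad\Longrightarrow\quad u\ne v\ \text{ and }\ w=c_j.\tag{2}$$

In classical logic one can take $L=2$, $\chi_1=(w\wedge v)\vee(\neg w\wedge u)$, $c_1=1$ and $c_2=0$.

A *context* $C$ is a formula with a hole. The predicate denoted by $C[\alpha]$ depends only on the predicate denoted by $\alpha$.

**Definition 4.** A *probe* is a triple $(C,\alpha,\beta)$ with $\mathrm{th}(C[\alpha])\ne\mathrm{th}(C[\beta])$. Its *support* is $\{y\in X\mid\alpha(y)\ne\beta(y)\}$.

The support of a probe is never empty. The next lemma is the heart of the paper.

**Lemma 2.** *Given a probe, the learner can assign answers to any finite, adaptively chosen sequence of formulas $\sigma_1,\sigma_2,\dots$ so that, for a single state $y$ in the support of the probe, the answer to every $\sigma_i$ is $\sigma_i(y)$. Each answer costs $O(1)$ logical queries, of size polynomial in the total size of the probe and the formulas so far.*

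*Proof.* To answer $\sigma$, put $\alpha_j=\chi_j(\alpha,\beta,\sigma)$ and ask for $\mathrm{th}(C[\alpha_j])$ for $0\le j\le L$. The first and last values differ, so the values at $j-1$ and $j$ differ for some $j$. Answer $c_j$ and replace the probe by $(C,\alpha_{j-1},\alpha_j)$. Apart from $\sigma$ itself, this adds $O(1)$ nodes.

By (2), the new support is contained in the old one, and $\sigma$ has value $c_j$ throughout it. Any state in the last support therefore agrees with all answers. ∎

We call this *putting $\sigma$ to the probe*. The learner never finds out which state is answering, and the state is determined only in hindsight. To analyse an algorithm, we therefore take an arbitrary finite initial segment of a run and fix a state as in Lemma 2 for each probe occurring in it. Our bounds will not depend on the segment. We also regard the teacher as a probe, with state $x$.

Probes are obtained from counterexamples.

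**Lemma 3.** *Suppose that a substitute formula $\psi^*$ is given for each subformula $\psi$ of $\varphi$, and that $\mathrm{th}(\varphi)\ne\mathrm{th}(\varphi^*)$. For $\psi=o(\psi_1,\dots,\psi_r)$ put $\psi'=o(\psi_1^*,\dots,\psi_r^*)$. With $O(1+\log|\varphi|)$ logical queries one can find a subformula $\psi$ and a probe $(C,\psi',\psi^*)$, of size polynomial in that of $\varphi$ and the substitutes.*

*Proof.* Number the nodes of $\varphi$ from $1$ to $M$, children before parents. Let $\varphi_j$ result from replacing the first $j$ nodes by their substitutes. Then $\varphi_0=\varphi$ and $\varphi_M=\varphi^*$, so binary search finds $j$ with $\mathrm{th}(\varphi_{j-1})\ne\mathrm{th}(\varphi_j)$. Let $\psi$ be node $j$, and let $C$ be $\varphi_{j-1}$ with a hole at this node. Then $\varphi_{j-1}=C[\psi']$ and $\varphi_j=C[\psi^*]$. ∎

**Definition 5.** A *table* consists of probes $P_1,\dots,P_k$, where $P_1$ is the teacher, and a binary decision tree with leaves $1,\dots,k$. The inner nodes of the tree carry conditions "$\sigma=c$", for formulas $\sigma$ and values $c\in\Omega$. We write $x_i$ for the state of $P_i$ and $\pi:X\to[k]$ for the map computed by the tree. The table is *sharp* if $\pi(x_i)=i$ for all $i$.

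### 3.2 Description of the algorithm

For the rest of Section 3, $\Omega$ is functionally complete. In particular, "if $u=c$ then $v$ else $w$" is given by a term. For $a\in\Omega^k$, writing $a(i)$ at leaf $i$ thus turns the tree into a formula $\hat a$ that denotes $a\circ\pi$. It has $O(k)$ nodes besides those of the conditions.

The algorithm uses a proper learner $\mathcal L$ for the local problem.

1. Start with $k=1$ and the tree consisting of one leaf.
2. Start fresh copies $\mathcal L_1,\dots,\mathcal L_k$ of $\mathcal L$ on input $k$.
3. Run each $\mathcal L_i$ until it has a pending conjecture $h(i)\in T[k]$. Answer its queries $\heartsuit(a_1,\dots,a_r)$ by putting $\heartsuit(\hat a_1,\dots,\hat a_r)$ to $P_i$. Present $H=([k],h,1)$ to the teacher, and stop if she accepts.
4. Let $\varphi$ be the counterexample. For each subformula $\psi$, let $a_\psi\in\Omega^k$ be its meaning in $H$, and put $\psi^*=\hat a_\psi$. Lemma 3 gives a subformula $\psi=\heartsuit(\psi_1,\dots,\psi_r)$ and a probe $P=(C,\psi',\psi^*)$. Descend the tree by putting its conditions to $P$, and let $i$ be the leaf reached. Put $\psi'$ to $P_i$.
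5. If the answer differs from $a_\psi(i)$, discard $P$, give $\mathcal L_i$ the counterexample $\heartsuit(a_{\psi_1},\dots,a_{\psi_r})$ and go to Step 3.
6. Otherwise add $P$ as $P_{k+1}$. Replace leaf $i$ by the condition "$\psi'=a_\psi(i)$", with positive leaf $i$ and negative leaf $k+1$. Increase $k$ and go to Step 2.

### 3.3 Termination & correctness

We state the theorem first and prove the two lemmas it uses afterwards.

**Theorem 1.** *Let $\Omega$ be functionally complete, and suppose that the local problem of $(T,\Lambda)$ is properly learnable. Then $\mathrm L^{bb}$ properly learns the black-box problem in polynomial time. Its output has the least number of states among all pointed coalgebras with the teacher's theory. If the logic is expressive, the output is well-pointed and behaviourally equivalent to the teacher's coalgebra.*

*Proof.* Consider a finite initial segment of a run.

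- By Lemma 4 the table is always sharp. So $x_1,\dots,x_k$ are distinct, $k\le n$, and at most $n^2$ copies of $\mathcal L$ are started.
- A new condition has $O(mn)$ nodes besides those of earlier conditions. All conditions together therefore have $O(mn^2)$ nodes.
- By Lemma 5 each copy of $\mathcal L$ takes part in a legal run. Its target $T\pi(\gamma(x_i))$ has size polynomial in $\|X\|$, and its counterexamples have size $O(mn)$. It therefore makes polynomially many steps.

Every rejected conjecture either increases $k$ or advances a copy of $\mathcal L$. So there are polynomially many rounds, and polynomially many formulas of polynomial size are put to probes. By Lemmas 2 and 3, the time spent is polynomial in $\|X\|$ and $m$. The algorithm stops only on a conjecture with the right theory.

The bound $k\le n$ holds for every finite coalgebra with this theory, which gives minimality. A proper quotient or pointed subcoalgebra of the output would have the same theory and fewer states, so the output is well-pointed. Expressivity gives behavioural equivalence. ∎

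*Remark 1.* If the first conjecture of $\mathcal L$ is always correct, Step 5 never applies and $\mathrm L^{bb}$ makes at most $n$ equivalence queries.

### 3.4 The invariants

**Lemma 4.** *Step 4 can always be carried out, and the table remains sharp.*

*Proof.* The initial table is sharp. Suppose that the current one is. Then $\pi(x)=1$, so $\mathrm{th}(\varphi^*)=a_\varphi(1)$. This differs from $\mathrm{th}(\varphi)$ because $\varphi$ is a counterexample, and Lemma 3 applies. If the main operator of $\psi$ were a connective, both $\psi'$ and $\psi^*$ would denote $a_\psi\circ\pi$, and $P$ would have empty support. So the main operator is a modality.

Let $y$ be the state of $P$. We have $\pi(y)=i$, and hence $\psi'(y)\ne\psi^*(y)=a_\psi(i)$. In Step 6 we also have $\psi'(x_i)=a_\psi(i)$. The new tree thus sends $x_i$ to $i$ and $y$ to $k+1$, and it classifies the other $x_j$ as before. ∎

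**Lemma 5.** *Between two changes of the table, all answers and counterexamples given to $\mathcal L_i$ are correct for the target $t_i=T\pi(\gamma(x_i))$.*

*Proof.* By (1), the value of $\heartsuit(\hat a_1,\dots,\hat a_r)$ at $x_i$ is $\heartsuit(a_1,\dots,a_r)(t_i)$. So the answers are correct. In Step 5 we have

$$\heartsuit(a_{\psi_1},\dots,a_{\psi_r})(t_i)=\psi'(x_i)\ne a_\psi(i)=\heartsuit(a_{\psi_1},\dots,a_{\psi_r})(h(i)).\qquad∎$$

### 3.5 The converse

**Theorem 2.** *Let $\Omega$ be functionally complete. The black-box problem for $T$-models is properly learnable if and only if the local problem of $(T,\Lambda)$ is.*

*Proof.* A valuation can be learned by starting from the zero valuation and correcting one variable per counterexample. Running this procedure alongside a local learner for $T$ gives one for $\mathrm{Val}\times T$, and Theorem 1 applies.

Conversely, let $t\in T[k]$ be unknown. We may assume $T[1]\neq\emptyset$ and fix $t_0\in T[1]$. Consider the model with states $z_1,\dots,z_k$ and a root. The transition of $z_i$ is $t_0$ over $\{z_i\}$, and that of the root is $t$ over $z_1,\dots,z_k$. The variable $p_i$ has value $1$ at $z_i$, and all other values of variables are $0$.

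We run the black-box learner on this model. The values of a formula at the $z_i$ can be computed without knowing $t$. Its value at the root then costs one local query per modal subformula.

On any model, let $\rho(y)$ be the least $i\in[k]$ with $p_i(y)=1$, or $1$ if there is none. For $a\in\Omega^k$ there is a formula $\tilde a$ with $O(k)$ nodes that denotes $a\circ\rho$ in every model. When the learner conjectures a model whose root has transition $u$, we conjecture $T\rho(u)$. If this is accepted we are done. Otherwise we receive a counterexample $\heartsuit(a_1,\dots,a_r)$. By (1) and $\rho(z_i)=i$, the formula $\heartsuit(\tilde a_1,\dots,\tilde a_r)$ is a counterexample to the learner's conjecture. The simulated run is legal, so it takes polynomial time. ∎

## 4 The role of the connectives

**Definition 6.** An algebra $\Omega$ *lifts* if, for every effective logic over $\Omega$ whose one-step problem is properly learnable, the black-box problem is learnable. It *lifts properly* if the black-box problem of every such logic is properly learnable.

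**Theorem 3.** *Let $\Omega$ be an algebra of truth values.*

1. *If $\Omega$ is functionally complete, it lifts properly.*
2. *If $\Omega$ is simple and has a near-unanimity term, it lifts.*
3. *If one-way functions exist, the converses of (1) and (2) hold.*

*Proof.* For (1) it suffices, by Theorem 1, to turn a one-step learner into a local one. Put $V=[k]$ and let $e:[k]\to\Omega^V$ send $i$ to its indicator vector. Let $\rho:\Omega^V\to[k]$ return the first coordinate with value $1$, or $1$ if there is none. Then $\rho\circ e=\mathrm{id}$, and each $a\circ\rho$ is given by a term with $O(k)$ nodes. Run the one-step learner on $Te(t)$. Translate its queries by $\tau\mapsto\tau\circ e$, its conjectures by $T\rho$, and counterexamples by $a\mapsto a\circ\rho$. This is correct by naturality.

Part (2) is Lemma 7.

For (3), suppose that $\Omega$ lifts. By Lemma 9, no congruence of $\Omega^2$ other than the total one identifies two distinct diagonal elements. Hence $\Omega$ is not abelian. It is also simple, for a congruence $\alpha$ that is neither trivial nor total would give such a congruence $\alpha\times\alpha$. By Lemma 10, $\Omega$ has a cube term. It has no proper subalgebras because of the constants, so Fact 1(2,3) gives a near-unanimity term.

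If $\Omega$ lifts properly, it is moreover functionally complete. This follows from Lemma 11, since the existence of one-way functions implies $\mathrm P\ne\mathrm{NP}$. ∎

On two truth values, Post's classification [20] shows that the hypothesis of (2) holds exactly when $\wedge$ and $\vee$ are both definable. With constants added, the finite Łukasiewicz logics fall under (1), and Kleene's three-valued logic falls under (2).

### 4.1 Learning with a near-unanimity term

Let $\nu$ have arity $d+1$. We need the Baker–Pixley theorem [13] in algorithmic form.

**Lemma 6.** *Let $B\le\Omega^k$ be generated by $(g_v)_{v\in V}$. Given the generators and $b\in\Omega^k$, one can find in polynomial time either a term $\tau_b$ over $V$ with $O(k^{d+1})$ nodes and $\tau_b(g)=b$, or a set $I\subseteq[k]$ with $|I|\le d$ and $b|_I\notin B|_I$.*

*Proof.* For each $I$ with $|I|\le d$, compute $B|_I$ by closing under the connectives. If $b|_I$ always belongs to it, we obtain terms $\tau_{0,I}$ of bounded size that agree with $b$ on $I$.

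We now define terms $\tau_{j,I}$ that agree with $b$ on $[j]\cup I$. Put $J=I\cup\{j+1\}$. If $|J|\le d$, let $\tau_{j+1,I}=\tau_{j,J}$. Otherwise apply $\nu$ to the $d+1$ terms $\tau_{j,J\setminus\{i\}}$ with $i\in J$. At each coordinate in $[j]\cup J$ at most one of them is wrong, so the result is right. Finally put $\tau_b=\tau_{k,\emptyset}$. ∎

**Lemma 7.** *A simple algebra of truth values with a near-unanimity term lifts.*

*Proof.* The learner keeps probes $P_1,\dots,P_k$ with distinct states $x_1,\dots,x_k$, and a family of formulas $\sigma=(\sigma_v)_{v\in V}$. Initially there is only the teacher $P_1$, and $V=\emptyset$. The formulas define a map $\pi:X\to\Omega^V$. The probes supply the vectors $g_v=(\sigma_v(x_i))_{i\in[k]}$, which generate a subalgebra $B\le\Omega^k$.

For each $i$ we run a one-step learner on the target $T\pi(\gamma(x_i))$. By (1), its query $\heartsuit(\vec\tau)$ is answered correctly by putting $\heartsuit(\vec\tau(\sigma))$ to $P_i$. Let $h_i$ be its pending conjecture. All these learners are restarted whenever $k$ or $V$ changes.

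Our conjecture is the following polynomial-time procedure. On input $\varphi$, it computes a vector $b_\psi\in\Omega^k$ for each subformula $\psi$, from the bottom up. Connectives act pointwise. For $\psi=\heartsuit(\psi_1,\dots,\psi_r)$, the entry $b_\psi(i)$ is the value that $h_i$ gives to the test

$$\heartsuit(\tau_{b_{\psi_1}},\dots,\tau_{b_{\psi_r}}).\tag{3}$$

If some $b_\psi$ lies outside $B$, the procedure stops and returns $0$. Otherwise it returns $b_\varphi(1)$.

Given a counterexample $\varphi$, we run the procedure on it. Put $\psi^*=\tau_{b_\psi}(\sigma)$ whenever $b_\psi\in B$, and define $\psi'$ as in Lemma 3. For every modal subformula $\psi$ that is reached, we put $\psi'$ to all probes. There are three cases.

(a) Some $\psi'(x_i)$ differs from $b_\psi(i)$. Then (3) is a counterexample to $h_i$, and we pass it on.

(b) Case (a) fails, and the procedure stopped at $\psi$. Then $\psi$ is modal and $(\psi'(x_i))_i=b_\psi\notin B$. We add $\psi'$ to $\sigma$.

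(c) Neither case applies. Then, for every subformula $\psi$, both $\psi'$ and $\psi^*$ have value $b_\psi(i)$ at $x_i$. In particular $\mathrm{th}(\varphi^*)=b_\varphi(1)\ne\mathrm{th}(\varphi)$. Lemma 3 gives a probe $(C,\psi',\psi^*)$. Its support contains none of the $x_i$, and we add it as $P_{k+1}$.

Case (c) occurs fewer than $n$ times. To bound case (b), count the pairs $(I,c)$ with $I\subseteq[k]$, $|I|\le d$ and $c\in B|_I$. This number never decreases, and by Lemma 6 it increases in case (b). It is at most $(n|\Omega|+1)^d$.

So $|V|$ and the number of restarts are polynomial. Each new $\sigma_v$ adds $O(mn^{d+1})$ nodes to the earlier ones. The one-step targets and the tests (3) have polynomial size, so each one-step learner makes polynomially many steps. This also bounds case (a). By Lemmas 2 and 3, the total time is polynomial. ∎

### 4.2 Obstacles to learning the theory

The counterexamples use functors $TX=\coprod_fX^{\mathrm{ar}(f)}$, for countable sets of symbols $f$ of finite arity. We specify the value of a modality on $(f,y)$ in terms of $f$ and the vectors $a\circ y$, where $a$ ranges over its arguments. Naturality is then automatic. Values that are not specified are $0$.

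In this subsection we assume that one-way functions exist. There is then a polynomial-time computable family $F_\kappa:\{0,1\}^\ell\to\{0,1\}^\ell$, for $\kappa\in\{0,1\}^\ell$ and $\ell\geq1$, which is *pseudorandom* [21,22]. This means that no probabilistic polynomial-time oracle algorithm distinguishes $F_\kappa$, for random $\kappa$, from a random function with non-negligible advantage. We use it in the usual way.

**Lemma 8.** *Suppose that a logic admits the following:*

- *pointed coalgebras $X_\kappa$ of size polynomial in $\ell=|\kappa|$;*
- *formulas $\varphi_w$, computable in polynomial time from $w\in\{0,1\}^\ell$, whose value in $X_\kappa$ is the first bit of $F_\kappa(w)$;*
- *a polynomial-time simulator with an oracle $G$ which, given $1^\ell$ and a formula, for $G=F_\kappa$ either aborts or returns the value of the formula in $X_\kappa$.*

*Suppose also that, for random $G$, the probability that some formula makes the simulator abort is at most $2^{1-\ell}$. Then the black-box problem is not learnable.*

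*Proof.* Given a learner and an oracle $G$, run the learner and answer its queries with the simulator. For each conjecture draw $\ell$ random strings $w$, and compare its value on $\varphi_w$ with the first bit of $G(w)$. If there is a mismatch, return that $\varphi_w$ as a counterexample.

Output $1$ if a conjecture passes all comparisons or the simulator aborts. Output $0$ if neither happens within the learner's time bound for the $X_\kappa$ and the $\varphi_w$.

For $G=F_\kappa$ the run is legal, so the output is $1$. For random $G$, the strings drawn are distinct and not previously queried, except with negligible probability. Each conjecture then passes with probability at most $2^{-\ell}$. So the output is $1$ with negligible probability, contradicting pseudorandomness. ∎

The first obstacle is that information visible at a state may be invisible from its predecessor.

**Lemma 9.** *Suppose that $\Omega^2$ has a congruence $\theta$ that is not total and relates $(u,u)$ to $(u',u')$ for some $u\ne u'$. Then $\Omega$ does not lift.*

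*Proof.* Choose $e^0,e^1\in\Omega^2$ in different classes. Take a binary symbol $\mathsf{pair}$ and nullary symbols $\mathsf{leaf}(\kappa,i)$ for $i\in\{1,2\}$. The modalities are as follows.

- For each class $K$ of $\theta$, the unary modality $\Diamond_K(a)$ has value $1$ on $(\mathsf{pair},y)$ if $a\circ y\in K$.
- On $\mathsf{leaf}(\kappa,i)$, the nullary modality $\mathsf{key}_z$ has value $u'$ if the string $z$ is a prefix of $\kappa$, and $u$ otherwise.
- On $\mathsf{leaf}(\kappa,i)$ with $|w|=|\kappa|$, the nullary modality $\mathsf{val}_w$ has value $e^b_i$, where $b$ is the first bit of $F_\kappa(w)$.

The one-step problem is properly learnable. The queries $\Diamond_K(0)$ tell pairs from leaves. For a leaf, read $\kappa$ bit by bit and try both values of $i$. For a pair $(y_1,y_2)$, find the class of $(y_1(v),y_2(v))$ for each $v\in V$ and conjecture any representatives. As $\theta$ is a congruence, every term then receives the right class.

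Let $X_\kappa$ consist of a root labelled $\mathsf{pair}$ and its children $\mathsf{leaf}(\kappa,1)$ and $\mathsf{leaf}(\kappa,2)$. For each subformula, the simulator computes its value at the root and the $\theta$-class of its pair of values at the leaves. For $\mathsf{key}_z$ this is always the class of $(u,u)$. For $\mathsf{val}_w$ with $|w|=\ell$ it is determined by $G(w)$. For all other modal formulas it is the class of $(0,0)$. Connectives act on classes, and the classes determine the values of the $\Diamond_K$ at the root.

Lemma 8 applies with $\varphi_w=\Diamond_K(\mathsf{val}_w)$, where $K$ is the class of $e^1$. ∎

The second obstacle is that modalities may produce far more predicates than the connectives can generate from a few of them.

**Lemma 10.** *If $\Omega$ has no cube term, it does not lift.*

*Proof.* Put $J_\ell=[2\ell]\times\Omega\times\Omega$. The *codeword* of $r\in\{0,1\}^{2\ell}$ is the vector $\langle r\rangle\in\Omega^{J_\ell}$ whose entry at $(i,a,b)$ is $a$ if $r_i=0$ and $b$ if $r_i=1$. Codewords are distinct and not constant.

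No codeword is generated by the others. Indeed, suppose that $\langle r\rangle=\tau(\langle r^1\rangle,\dots,\langle r^q\rangle)$ with all $r^j\ne r$. For each $i$, the coordinates $(i,a,b)$ yield the identity $\tau(z_1,\dots,z_q)=u$, where $z_j=u$ if $r^j_i=r_i$ and $z_j=v$ otherwise. So $\tau$ would be a cube term.

*The logic.* Put $N=2|\Omega|^3+1$. The symbols are the triples $(\ell,c,D)$, where $c\in\Omega$ and $D$ is a circuit computing a function $\{0,1\}^{2\ell}\times\{0,1\}\to\Omega$. The successors $y$ of such a symbol are indexed by $J_\ell$. The modalities are as follows.

- $\mathsf{init}$ has value $c$.
- $\mathsf{next}_j(a)$ has value $a(y_j)$ if $j\in J_\ell$.
- For $b\in\{0,1\}$, $\mathsf{step}_b(a)$ has value $D(r,b)$ if $a\circ y=\langle r\rangle$.
- $\mathsf{open}_{\vec\tau,z}(a_1,\dots,a_q)$, for $q\ge1$, is indexed by a string $z$ and a list $\vec\tau$ of $Nq$ terms in $q$ variables. It is *triggered* if these terms, applied to $a_1\circ y,\dots,a_q\circ y$, give $Nq$ distinct codewords. It has value $1$ if it is triggered and $z$ is a prefix of the description of $D$.

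*The one-step problem is properly learnable.* Read $c$, $\ell$ and all $y_j(v)$ using $\mathsf{init}$, $\mathsf{next}_j(1)$ and $\mathsf{next}_j(v)$. In place of $D$, conjecture a lookup table with default value $0$, initially empty.

A counterexample $\mathsf{step}_b(\tau)$ gives a term $\tau$ over $V$ that denotes a codeword $\langle r\rangle$ not yet in the table. In particular $V\neq\emptyset$. Ask for $D(r,0)$ and $D(r,1)$, and store them together with $\tau$. After $N|V|$ such counterexamples, the stored terms trigger $\mathsf{open}$ on the variables in $V$. Any other counterexample is itself a triggered $\mathsf{open}$. In either case we can read $D$ by varying $z$, and the next conjecture is correct.

*The black-box problem is not learnable.* Write $g(w)$ for the concatenation of $w$ and $G(w)$. For $G=F_\kappa$, let $X_\kappa$ have the state set $J_\ell$. Every state has the identity tuple on $J_\ell$ as its successors. State $j$ carries the symbol $(\ell,c_j,D_j)$, where for $w,w'\in\{0,1\}^\ell$

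$$c_j=\langle g(0^\ell)\rangle_j,\qquad D_j(ww',b)=\langle g(w_2\cdots w_\ell b)\rangle_j .$$

The point is $(\ell+1,0,1)$. The formula $\varphi_w=\mathsf{step}_{w_\ell}(\cdots\mathsf{step}_{w_1}(\mathsf{init})\cdots)$ denotes $\langle g(w)\rangle$, so its value at the point is the first bit of $G(w)$.

The simulator evaluates subformulas in $\Omega^{J_\ell}$ from the bottom up, and aborts at the first triggered $\mathsf{open}$. Until then, each modality yields a constant vector or some $\langle g(w)\rangle$. All computed vectors therefore lie in the subalgebra $Z_G$ generated by the $\langle g(w)\rangle$. As shown above, $Z_G$ contains no other codewords.

An abort thus requires $q$ vectors, for some $q\ge1$, that generate at least $Nq$ codewords, all of the form $\langle g(w)\rangle$. For fixed vectors and random $G$ this has probability at most $2^{-\ell Nq}$. The probability that some formula causes an abort is therefore at most

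$$\sum_{q\ge1}|\Omega|^{2\ell|\Omega|^2q}\,2^{-\ell Nq}\le\sum_{q\ge1}2^{-\ell q}\le2^{1-\ell},$$

and Lemma 8 applies. ∎

### 4.3 An obstacle to learning the coalgebra

Without functional completeness, a theory can force the existence of a state while revealing too little to construct it.

**Lemma 11.** *Let $\Omega$ be simple with a near-unanimity term, but not functionally complete. If $\Omega$ lifts properly, then $\mathrm P=\mathrm{NP}$.*

*Proof.* For some $r$, the $r$-ary term operations form a proper irredundant subalgebra of $\Omega^{\Omega^r}$. Choose a proper irredundant $R\le\Omega^h$ with $h$ least. Then $h\ge2$, and every projection of $R$ to fewer coordinates is onto. We write elements of $\Omega^h$ as pairs in $\Omega^{h-1}\times\Omega$ and record two properties.

(i) There are $(s,u),(s,u')\in R$ with $u\ne u'$. This follows from Lemma 1, applied to the constant tuples $0$ and $1$.

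(ii) For each $i<h$ there are $(f^i,e_i),(g^i,e_i)\in R$ with $(f^i,g^i_i)\notin R$. For $h\ge3$, take $(f^i,e)\notin R$. Since proper projections are onto, we can find first $e_i$ and then $g^i$ with $g^i_i=e$. For $h=2$, the failure of (ii) would make the reflexive relation $R$ an equivalence, and hence a congruence. This contradicts simplicity.

*The logic.* Let $z$ range over propositional formulas in conjunctive normal form. There are nullary symbols $\mathsf{pub}(z,l,j)$ for $l\in\{1,2\}$ and $j<h$, and $\mathsf{priv}(z,w)$ for each satisfying assignment $w$ of $z$. One further symbol $\mathsf{root}$ has successors $y_{l,j}$ and a last successor $y_*$. Call a predicate $a$ *admissible* at $(\mathsf{root},y)$ if

$$(a(y_{l,1}),\dots,a(y_{l,h-1}),a(y_*))\in R\qquad\text{for }l=1,2.$$

Admissible predicates are closed under the connectives. The modalities are as follows.

- On $\mathsf{root}$, $\mathsf{next}_{l,j}(a)$ has value $a(y_{l,j})$, and $\Diamond(a,a')$ has value $a'(y_*)$ if $a$ is not admissible.
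- On nullary symbols, $\mathsf{name}_q$ has value $1$ if the string $q$ is a prefix of $z$.
- $\mathsf{bit}_q$ has value $s_j$ on $\mathsf{pub}(z,l,j)$. On $\mathsf{priv}(z,w)$ it has value $u'$ if $q$ is a prefix of $w$, and $u$ otherwise.
- $\mathsf{tag}_{z,l,i}$ has value $g^i_j$ on $\mathsf{pub}(z,l,j)$, value $f^i_j$ on $\mathsf{pub}(z,3-l,j)$, value $e_i$ on every $\mathsf{priv}(z,w)$, and value $g^i_i$ on all other symbols.

*The one-step problem is properly learnable.* The query $\mathsf{next}_{1,1}(1)$ detects $\mathsf{root}$. For a nullary symbol, read $z$ and try the $2(h-1)$ symbols $\mathsf{pub}(z,l,j)$. If all are rejected, read $w$.

For $\mathsf{root}$, read all $y_{l,j}(v)$ and ask $\Diamond(v,1)$ for each variable $v$. If some $v$ is not admissible, the queries $\Diamond(v,v')$ reveal $y_*$. Otherwise conjecture any $y_*$ that makes all variables admissible. Then $\Diamond$ has value $0$ on all terms, both in the target and in the conjecture.

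*A proper black-box learner solves SAT.* For satisfiable $z$, let $X_z$ consist of a root whose children carry the symbols $\mathsf{pub}(z,l,j)$ and some $\mathsf{priv}(z,w)$. Every modal formula is admissible at the root: this holds by (i), by (ii), or because the formula is constant on the children. Hence every formula is admissible, and $\Diamond$ always has value $0$. The theory of $X_z$ can therefore be computed in polynomial time from $z$ alone.

Run the learner with these answers. Compare each conjecture with this theory on the formulas

$$\mathsf{next}_{1,1}(1),\qquad \mathsf{next}_{l',j}(\mathsf{tag}_{z,l,i}),\qquad \Diamond(\mathsf{tag}_{z,l,i},1),$$

and return any disagreement as a counterexample.

If there is none, the point of the conjecture carries $\mathsf{root}$, and its last successor satisfies $(f^i,\mathsf{tag}_{z,l,i}(y_*))\in R$ for all $l,i$. By (ii), $\mathsf{tag}_{z,l,i}(y_*)\ne g^i_i$ for all $l,i$. Only the symbols $\mathsf{priv}(z,w')$ have this property, so the conjecture contains a satisfying assignment. For satisfiable $z$ this happens within the learner's polynomial time bound, and for unsatisfiable $z$ it cannot happen. ∎

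## 5 Examples

We return to classical logic. By Theorem 1, only local problems need to be solved.

*Example 1 (Labelled transition systems).* Let $T=(\mathcal P_\omega-)^A$ with $A$ finite, and take Hennessy–Milner logic. The $|A|k$ queries $\langle a\rangle\{j\}$ determine an element of $T[k]$, so Remark 1 applies.

To see a probe at work, suppose that the first conjecture is a single $a$-loop and that the counterexample is $\langle a\rangle\neg\langle a\rangle1$. Lemma 3 gives the probe with $C=\langle a\rangle\neg[\,\cdot\,]$, $\alpha=\langle a\rangle1$ and $\beta=1$. Putting a first formula $\sigma$ to it amounts to asking $\langle a\rangle(\neg\sigma\wedge\neg\langle a\rangle1)$. If this holds, the probe answers $0$ and commits to a state where $\sigma$ fails. Otherwise it answers $1$.

When a leaf is split, earlier answers about the other leaves remain valid, so a split costs $O(|A|n)$ new queries. A system whose bisimulation quotient has $n$ states is therefore learned with at most $n$ equivalence queries and

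$$O(|A|n^2+n\log m)$$

logical queries. These are the bounds of [12] for DFAs.

*Example 2 (Markov chains).* Let $\mathcal D$ be the functor of finitely supported rational distributions, with the modalities $L_q$ ("with probability at least $q$") for rational $q$. Numbers are written in binary.

For $\mu\in\mathcal D[k]$, the queries $L_q\{j\}$ and $L_{1-q}([k]\setminus\{j\})$ compare $\mu(j)$ with $q$. For $b=1,2,\dots$, use bisection to locate $\mu(j)$ in an interval shorter than $2^{-2b}$. This interval contains at most one fraction with denominator at most $2^b$. Compute it by continued fractions and test it for equality. This finds $\mu$ in polynomial time.

Labelled Markov chains can thus be learned exactly, up to probabilistic bisimilarity, in polynomial time. Different successors of a state may carry the same label.

*Example 3 (Neighbourhood models).* For monotone neighbourhood frames, an element of $T[k]$ is an upward closed family of subsets of $[k]$, coded by its minimal members. The test $\Box a$ asks whether $a$ belongs to the family. The local problem is that of learning a monotone DNF, which was solved in [23]. Here the local learner makes wrong conjectures, and Step 5 is used.

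For arbitrary neighbourhood frames, $T[k]$ consists of all Boolean functions of $k$ variables. If these are coded as sparse polynomials over $\mathbb F_2$, the models are learnable by [24].

More examples arise by combining functors. We equip $T\times T'$ and $T+T'$ with the modalities of both components. On a sum they have value $0$ outside their own summand, and we add a nullary modality $\iota$ that is true exactly on $T'$. The modalities of $T\circ T'$ are the expressions $\heartsuit(\theta_1,\dots,\theta_q)$ with $\heartsuit\in\Lambda$. Here each $\theta_j$ is a Boolean combination of modalities of $\Lambda'$ applied to Boolean combinations of the arguments.

**Proposition 1.** *If the local problems of $T$ and $T'$ are properly learnable, so are those of $T\times T'$, $T+T'$ and $T\circ T'$.*

*Proof.* For a product, run both learners side by side. For a sum, ask $\iota$ and run the appropriate learner.

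For the composite we may assume that both functors are non-empty, and we fix some $u_0\in T'[k]$. A target is coded by $t\in T[p]$ and $u_1,\dots,u_p\in T'[k]$. Form a $(T+T')$-model with three layers: the named states $z_1,\dots,z_k$ from the proof of Theorem 2, middle states with transitions $u_1,\dots,u_p$ over the named states, and a root with transition $t$ over the middle states. Run the learner of Theorem 2 on it.

For each subformula of a query we can compute its values at the named states, and an expression $\theta$ for its values at the middle states. Its value at the root then takes at most one local query.

Consider a conjecture with transition map $h$. If its root lies in the summand $T'$, return $\iota$ as a counterexample. Otherwise, with $\rho$ as in Theorem 2, put $\rho'(y)=T'\rho(h(y))$ where $\iota$ holds and $\rho'(y)=u_0$ elsewhere. Conjecture the image of the root's transition under $T\rho'$.

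Suppose that the counterexample is $\heartsuit(\theta_1,\dots,\theta_q)$ with arguments $\vec a$. Let $\tilde\theta_j$ be the formula that equals $\theta_j(\tilde a_1,\dots,\tilde a_r)$ where $\iota$ holds, and equals the constant $\theta_j(\vec a)(u_0)$ elsewhere. In every model it denotes $\theta_j(\vec a)\circ\rho'$. By (1), $\heartsuit(\tilde\theta_1,\dots,\tilde\theta_q)$ is a counterexample for the simulated learner. ∎

*Example 4 (Probabilistic automata).* Proposition 1 applies to $(\mathcal P_\omega\mathcal D-)^A$, and to every other functor built from the preceding examples by finite products, sums and composition. In particular, systems that combine nondeterministic and probabilistic choice can be learned as black boxes, up to strong bisimilarity, in polynomial time.

## 6 Conclusions

The programme of [2] can be carried out with observations alone. With classical connectives, learning a whole system from its initial state is as hard as learning one transition, up to a polynomial. Theorem 3 identifies exactly which other connectives allow such a reduction.

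The negative part of that theorem concerns reductions that work for all logics. Its counterexamples are purpose-built and are not required to be expressive. A particular logic with weak connectives may still be learnable, and our results leave this open for the conjunction-only probabilistic logic used in [2].

Two further questions remain. Our queries share subformulas, and we do not know when polynomial tree size suffices. Also, Lemma 2 relies on a finite chain of terms, and we do not know what should replace it for real-valued logics or for answers that are only approximate.
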